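# The Exact Distribution of the Single Joinpoint Supremum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The test for one joinpoint in a linear trend has as its null limit the supremum of the absolute value of a differentiable Gaussian process. This paper derives the distribution of that supremum exactly, for every level and every amount of trimming. In logit time the process is the position of a damped Brownian oscillator, so the question is a first passage problem with two barriers. The problem turns out to be integrable. The absorbed transition density is a double integral of two functions whose moments are generated recursively from Airy functions. The coefficients of the recursion solve a discrete Painlevé equation with Bessel initial values. The probability of reaching one barrier before the other, and the rate of passages between the barriers, are found in closed form.

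**Keywords:** Brownian Oscillator, Discrete Painlevé Equation, First Passage Time, Joinpoint Model, Supremum.

## 1 Introduction

Deciding whether a trend has changed is a routine task in climatology, epidemiology and economics. When the mean must remain continuous, the usual tool is a joinpoint regression, in which two lines meet at an unknown time. The test maximizes a standardized slope change over the candidate times. Its $p$-values therefore come from the maximum of a Gaussian process.

For a shift in the mean, that process is Markov, and the law of its maximum is classical (DeLong, 1981). For a joinpoint, it is differentiable and not Markov. Davies (1987), Knowles and Siegmund (1989) and Fang and Siegmund (2020) bound or approximate its tail. Shi and Lund (2025) derive its covariance and tabulate some quantiles, but give no formula for the distribution. The difficulty is general: the standard stationary Gaussian processes whose maxima have known laws are either nondifferentiable or finite dimensional (Azaïs and Wschebor, 2009). The exact results for smooth processes concern one barrier at level zero (McKean, 1963; Dornic, 2018; Poplavskyi and Schehr, 2018).

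This paper finds the distribution for the joinpoint process. Doing so solves, for one particular damping, the first passage problem for the Brownian oscillator, which goes back to Wang and Uhlenbeck (1945). It appears to be the first exact law, valid at all levels, for the maximum of a differentiable stationary Gaussian process with a spectral density.

## 2 Model and Changepoint Test Statistic

The joinpoint model is
$$X_t=\mu+\alpha t+\beta(t-k)_++\epsilon_t,\qquad 1\le t\le n,$$
with independent and identically distributed errors of mean zero and finite variance. Let $J_k$ be the standardized least squares estimator of $\beta$. Under $H_0:\beta=0$, Shi and Lund (2025) obtain
$$\max_{\delta<k/n<1-\delta}|J_k|\ \xrightarrow{\ \mathcal D\ }\ \sup_{\delta<t<1-\delta}|G(t)|,$$
where $G$ is centered Gaussian with
$$\operatorname{Cov}(G(t),G(s))=\frac{3s-t-2st}{2s(1-t)}\sqrt{\frac{t(1-s)}{s(1-t)}},\qquad t\le s .$$

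If $h$ is the difference between the logits of $s$ and $t$, this covariance is $r(h)=\frac32e^{-h/2}-\frac12e^{-3h/2}$. So $G$, read in logit time, is the first coordinate of the stationary solution $Z=(U,V)$ of
$$dU=V\,ds,\qquad dV=-(2V+\tfrac34U)\,ds+\sqrt3\,dB. \tag{1}$$
Write $z=(x,v)$ and $\bar z=(x,-v)$. The stationary density is
$$\rho(z)=(\sqrt3\,\pi)^{-1}\exp(-x^2/2-2v^2/3).$$
The transition density $q_T(z,\cdot)$ is normal with mean $e^{T\mathsf A}z$ and covariance $\Sigma-e^{T\mathsf A}\Sigma e^{T\mathsf A^{\top}}$, where $\mathsf A$ is the drift matrix of (1) and $\Sigma=\operatorname{diag}(1,3/4)$.

Fix $u>0$. Let $S=(-u,u)\times\mathbb R$, let $\tau$ be the exit time from $S$, and let $Q_T(z,z')$ be the transition density of $Z$ killed at $\tau$. Then
$$P\Big(\sup_{\delta<t<1-\delta}|G(t)|\le u\Big)=\int_S\int_S\rho(z)Q_T(z,z')\,dz'\,dz,\qquad T=2\log\frac{1-\delta}{\delta}. \tag{2}$$
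It remains to find $Q_T$.

Earlier exact solutions for diffusions of this type concern a particle with no restoring force. They include its exit probabilities and mean exit time from an interval (Franklin and Rodemich, 1968; Masoliver and Porrà, 1995; Bicout and Burkhardt, 2000). With a restoring force, asymptotic expansions have been used (Hagan et al., 1989).

The route taken here is to differentiate $Q_T$ with respect to the barriers, as in the integration by parts formulas of Zambotti (2002) and Funaki and Ishitani (2007). Splitting the path where it touches a barrier (Millar, 1978) shows that the symmetries of (1) commute with the killed resolvent up to terms of rank two. Comparing such commutators, in the manner of Tracy and Widom (1994), produces a Painlevé equation. The decay rates $1/2$ and $3/2$ give (1) an extra symmetry (Spichak and Stognii, 1998), which closes the calculation.

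The answer has three ingredients. The first is a sequence of numbers. With $b=u^2/4$ and $I_\nu,K_\nu$ the modified Bessel functions, let
$$y_0=0,\qquad y_1=\frac u2\left(\frac{K_{5/6}(b)}{K_{1/6}(b)}-1\right),\qquad y_m(y_{m-1}+y_{m+1}+u)=\frac{2m}3\quad(m\ge1). \tag{3}$$
This is a discrete Painlevé I equation. The same equation and Bessel solution occur in the study of quantum minimal surfaces (Arnlind et al., 2019; Clarkson et al., 2025). No result from that work is used below.

The second ingredient is a pair of functions on $S$. Put
$$d=u^2-x^2,\qquad \kappa=\Big(\frac{u}{72d}\Big)^{2/3},\qquad \zeta=\kappa(4v^2+9d),$$
$$E=d^{-1/6}\exp\Big(\frac{x^2}4+\frac{xv}2+\frac{v^2}3-\frac{2xv^3}{27d}\Big),$$
and
$$g_0=E\operatorname{Ai}(\zeta),\qquad g_1=E\Big\{\frac{2xv}{3d}\operatorname{Ai}(\zeta)-24\kappa\operatorname{Ai}'(\zeta)\Big\}.$$

The third is a sequence of functions. With $C_u=3^{-1/12}u^{1/6}\sqrt{\pi/2}$, let
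$$A_1=C_u(g_1+g_0),\qquad A_2=\frac{C_u}{u}\Big(xg_1+\frac{2v}3g_0\Big),\qquad A_3=C_u(g_1-g_0), \tag{4}$$
$$A_4(z)=A_2(z)+\frac1{\rho(z)}\int_v^\infty\Big[\rho\Big\{\Big(x-\frac{2\xi}3\Big)A_2-uA_3+y_1(A_1-A_3)\Big\}\Big](x,\xi)\,d\xi, \tag{5}$$
$$y_mA_{m+4}=(\partial_x-\tfrac32\partial_v)A_{m+1}-(\partial_x-\tfrac12\partial_v)A_{m+3}\qquad(m\ge1). \tag{6}$$

**Theorem 1 (the exact law).** *For every $u>0$, the recursions (3) and (6) are well defined. For each $z\in S$ there is exactly one pair of bounded continuous functions $a^\pm(z,\cdot)$ on $(0,\infty)$ such that, for $j=0,1,2,\dots$,*
$$\int_0^\infty e^{-(j+1/2)t}a^+(z,t)\,dt=A_{2j+1}(z),\qquad \int_0^\infty e^{-(j+1)t}a^-(z,t)\,dt=A_{2j+2}(z). \tag{7}$$
*For $T>0$ set $\varphi_T(s)=2\sinh(s/2)\sinh^2((T-s)/2)/\sinh^2(T/2)$ and*
$$H_T(z,z')=\int_0^T\varphi_T(s)\big\{a^+(z,s)\,a^-(\bar z',T-s)+a^-(z,s)\,a^+(\bar z',T-s)\big\}\,ds .$$
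*Then*
$$Q_T(z,z')=\rho(z')\,q_T(z,z')\int_v^\infty\frac{H_T((x,\xi),z')}{q_T((x,\xi),z')}\,d\xi. \tag{8}$$
*Equations (2) and (8) give the null distribution for all $u>0$ and $0<\delta<1/2$.*

The inversion of (7) is explicit. As functions of $\lambda=e^{-t}\in(0,1)$, $\lambda^{-1/2}a^+$ has moments $\mu_j=A_{2j+1}$, and $a^-$ has moments $\mu_j=A_{2j+2}$. Each is therefore given by Hausdorff's formula
$$\lim_{N\to\infty}(N+1)\binom Nk\sum_{i=0}^{N-k}(-1)^i\binom{N-k}{i}\mu_{k+i},\qquad k=\lfloor N\lambda\rfloor .$$

The untrimmed supremum is infinite. The rate at which (2) tends to zero is determined by the numbers (3) alone.

**Theorem 2 (vanishing trimming).** *There are $c(u),\theta(u)>0$ such that*
$$P\Big(\sup_{\delta<t<1-\delta}|G(t)|\le u\Big)\sim c(u)\,\delta^{2\theta(u)},\qquad\delta\downarrow0 .$$
*Exactly one quotient $y(\nu)$ of bounded analytic functions on $\operatorname{Re}\nu>0$ satisfies $y(j)=y_{2j}$ for $j=1,2,\dots$. When $y$ is continued leftward along the real axis, its first singularity is a simple pole at $-1/2-\theta(u)$.*

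Two quantities need no recursion.

**Theorem 3 (closed forms).** *Started from $z\in S$, the process leaves through $x=u$ with probability*
$$\frac1{\mathcal N}\int_{-\infty}^vg_0(x,\xi)\,d\xi,\qquad \mathcal N=(3u)^{1/3}\sqrt{\pi/6}\,\{I_{-1/6}(b)+I_{1/6}(b)\}.$$
*For the stationary process, the mean number of complete passages between $-u$ and $u$ per unit logit time, counting both directions, is*
$$\mathcal J(u)=\frac{\sqrt3}{2\pi}\,\frac{I_{-1/6}(b)-I_{1/6}(b)}{I_{-1/6}(b)+I_{1/6}(b)}. \tag{9}$$

The proofs are in the Appendix.

## 3 Application

Shi and Lund (2025) test the global temperature record with $\delta=0.05$ and the 95% critical value $u=2.658$. Here $T=2\log19=5.889$.

By Rice's formula, $|G|$ crosses upward through $u$ at rate $\sqrt3e^{-u^2/2}/(2\pi)=0.00806$ per unit logit time. The usual crossing bound on the size of the test is then $0.055$. It is conservative because exceedances cluster.

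Theorem 3 measures this clustering exactly. It gives $\mathcal J(2.658)=0.00349$. Hence only 43% of exceedances are followed next by an exceedance of the opposite sign, against 50% if the signs were independent.

The two extremes provide checks. At $u=0$, (9) reduces to Rice's zero crossing rate $\sqrt3/(2\pi)$. As $u\to\infty$, it is asymptotic to half the exceedance rate.

## 4 Conclusion

This paper gives the limiting null distribution of the joinpoint statistic exactly, together with the first passage law of (1) from any starting state. The formula is analytic; it has not been used here to compute a new table of quantiles. The closed forms rely on the ratio $1:3$ of the decay rates, which is the ratio that the joinpoint model produces. Oscillators with other dampings are not covered.

## 5 Appendix: derivation of the exact distribution

### 5.1 Notation

The generator of (1) is $L=v\partial_x-(2v+\frac34x)\partial_v+\frac32\partial_v^2$. Define the symmetric bilinear form
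$$\langle f,g\rangle=\int_Sf(\bar z)g(z)\rho(z)\,dz,$$
and write $(f\otimes h)g=f\langle h,g\rangle$. Time reversal shows that $Q_T$ is symmetric for this form. Even and odd refer to the map $z\mapsto-z$.

Let $\mathcal T$ be the class of smooth functions that vanish for $|x|$ near or above $u$ and have all derivatives of polynomial growth. Put
$$R_m=\int_0^\infty e^{-mT/2}Q_T\,dT .$$
By Hörmander's (1967) theorem, $L$ and $\partial_t-L$ are hypoelliptic, so $R_mg$ is smooth in $S$ for $g\in\mathcal T$.

Define
$$D_1=\partial_x-\tfrac12\partial_v,\qquad D_{-1}=\partial_x+\tfrac12\partial_v-x-\tfrac23v,$$
$$D_3=\partial_x-\tfrac32\partial_v,\qquad D_{-3}=\partial_x+\tfrac32\partial_v-x-2v .$$
Each $D_j$ reverses parity, has transpose $-D_{-j}$, and satisfies $D_jL=(L-j/2)D_j$. The pairs $D_1,D_3$ and $D_{-1},D_{-3}$ commute. Direct multiplication gives
$$L=\tfrac34(D_{-1}D_1-D_{-3}D_3),\qquad M:=D_1^2-D_{-1}D_3=\partial_v^2+(x+\tfrac23v)D_3. \tag{10}$$

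Two facts about integrated Brownian motion (McKean, 1963) carry over to (1) by Girsanov's theorem. The process does not hit the points $\pm(u,0)$ at positive times. If it starts at $(u,0)$, then $U-u$ takes both signs immediately.

For a small fixed $t_0$, the Gaussian formula gives $q_{t_0}(z,z')\le C\rho(z')$ when $|x|,|x'|\le u+1$. Also $\sup_zP_z(|U_1|<u+1)<1$. Hence, for some $\eta>0$,
$$Q_t(z,z')\le Ce^{-\eta t}\rho(z'),\qquad t\ge t_0. \tag{11}$$
The same bound holds in any strip of half-width at most $u+1$.

### 5.2 Moving the barriers

For a function $a(z,t)$, write $\check a(z,t)=a(-z,t)$ and
$$a^\pm=\frac{a\pm\check a}{\sqrt2},\qquad \hat a^\pm_m=\int_0^\infty e^{-mt/2}a^\pm(\cdot,t)\,dt .$$

**Lemma 1.** *There is a smooth $a\ge0$ on $S\times\mathbb R$, zero for $t\le0$ and satisfying $\partial_ta=La$, with the following property.*

*Let $Q^\varepsilon_T$ be the kernel killed at the barriers $u+\varepsilon\phi^+_\varepsilon(s)$ and $-u+\varepsilon\phi^-_\varepsilon(s)$. Assume that the $\phi^\pm_\varepsilon$ are continuous, uniformly bounded, and converge locally uniformly to $\phi^\pm$. Then for $f,g\in\mathcal T$,*
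$$\frac d{d\varepsilon}\Big|_0\langle f,Q^\varepsilon_Tg\rangle=\int_0^T\Big\{\phi^+(s)\langle f,a(s)\rangle\langle a(T-s),g\rangle-\phi^-(s)\langle f,\check a(s)\rangle\langle\check a(T-s),g\rangle\Big\}ds. \tag{12}$$
*The difference quotients are $O(e^{-\eta T})$ for some $\eta>0$, uniformly for small $\varepsilon$. For every $m\ge0$, both $\hat a_m^+$ and $\hat a_m^-$ are nonzero solutions of $Lh=(m/2)h$.*

*Proof.* **Step 1: the bound.** The two killing rules disagree only if two things happen. The path must stay in a strip of half-width $u+C|\varepsilon|$. On some interval $[i,i+1]\cap[0,T]$, the maximum of $|U|$ must also be within $C|\varepsilon|$ of $u$.

Under the stationary law, $U_s$ is $r(|s-i|)U_i$ plus an independent path, and $r>0$. Conditioning on that path confines $U_i$ to a set of length $O(\varepsilon)$. The second event thus has probability $O(\varepsilon)$. This remains true with polynomial weights on the end states of a bounded time window around $i$.

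By (11), survival outside the window contributes a factor $Ce^{-\eta T}$. Sum over $i$ and decrease $\eta$.

**Step 2: paths that touch.** Let $e(s)=e^{-3s/2}$ and $\mathbf M=\int_{\mathbb R^2}P_z\,dz$. Since $e$ solves the noiseless equation, adding $c(e,e')$ to $Z$ preserves $\mathbf M$. It also adds $c$ to
$$\ell_t=\max_{s\le t}\,(U_s-u)/e(s).$$
Hence, on $[0,T]$, $\mathbf M$ is the image of $\nu_T(d\omega)\,dc$ under $(\omega,c)\mapsto\omega+ce$, where
$$\nu_T[\Psi]=\mathbf M[\Psi(U-\ell_Te);\,0<\ell_T<1].$$

Under $\nu_T$ the path lies below $u$ and touches it at a single time $s^*$. This holds because a continuous Gaussian process with nondegenerate increments has a unique maximizer almost surely (Kim and Pollard, 1990, Lemma 2.6). Paths with an interior minimum equal to $-u$ form a $\nu_T$-null set. Indeed, varying the Gaussian coefficient of a smooth bump near the minimum moves the minimum strictly and leaves $\ell_T$ unchanged.

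Move the upper barrier first, and write $U=\omega+\varepsilon ce$ with $\varepsilon>0$. The path is below $u$ exactly when $c<0$. Put $c^*=\phi^+(s^*)/e(s^*)$. For fixed $c\ne c^*$ and small $\varepsilon$, the path is below the moved barrier exactly when $c<c^*$.

Only a bounded range of $c$ contributes to the difference. By dominated convergence, the upper barrier contributes
$$\nu_T\big[f(\bar Z_0)\rho(Z_0)g(Z_T)\,\phi^+(s^*)/e(s^*);\ \min\omega>-u\big] \tag{13}$$
to the derivative. Here $0<s^*<T$, because $f,g\in\mathcal T$. The lower barrier is handled by reflection, and negative $\varepsilon$ by changing the signs of $\phi^\pm$.

**Step 3: factorization.** Let $\hat Z_t=Z_t-(\ell_t\vee0)(e(t),e'(t))$. Because $e$ is an exponential, $\hat Z$ is a time-homogeneous continuous Markov process on $\{x\le u\}$. Its paths depend continuously on the starting point, so it is strong Markov. It moves as (1) while $\hat U<u$.

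The point $o=(u,0)$ is regular for itself. Indeed, from $o$ the process $\ell$ increases immediately and has intervals of constancy arbitrarily early. Each such interval starts at a visit to $o$.

Let $N$ be Itô's excursion measure at $o$, restricted to excursions that begin in $\{x<u\}$. By the last observation, $N$ has infinite mass. The compensation formula (Blumenthal, 1992) states that, for predictable $\Psi\ge0$ and measurable $\Phi\ge0$,
$$E\sum_s\Psi_s\,\Phi(\text{excursion starting at }s)=N[\Phi]\;E\int\Psi_s\,d\Lambda_s,$$
where the sum is over these excursions and $\Lambda$ is local time at $o$.

On $\{\ell_T>0\}$, an interior maximizer $s^*$ is precisely the start of an excursion with $\hat U<u$ on $(s^*,T]$. Before $s^*$, the path $U-\ell_Te=U-\ell_{s^*}e$ is determined by the past. After $s^*$, it equals $\hat U$. Therefore (13) equals
$$\int_0^T\phi^+(s)\,\alpha(f,ds)\,N_{T-s}(g),\qquad N_t(g)=N[g(Z_t);\,t<\tau],$$
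for a nonzero kernel $\alpha\ge0$ that does not depend on $T$, $g$ or $\phi^+$.

**Step 4: time reversal.** Take $\phi^-=0$. The derivative is unchanged if $f$ and $g$ are exchanged and $\phi^+(s)$ is replaced by $\phi^+(T-s)$. Integrating over $T$ gives
$$\alpha(f,ds)\,N_t(g)\,dt=\alpha(g,dt)\,N_s(f)\,ds .$$
These measures are finite by Step 1. So $\alpha(f,ds)$ is a positive constant times $N_s(f)\,ds$. Rescale local time to make the constant one.

By Dynkin's formula, $N_t(dz)\,dt$, extended by zero to $t\le0$, solves the forward equation on $S\times\mathbb R$. It therefore has a smooth density, which can be written as $\rho(z)a(\bar z,t)$. Then $\partial_ta=La$, and (12) follows.

Applying Step 1 to $f=g\ge0$ shows that $\langle a(t),g\rangle$ has an exponential moment in $t$. Interior estimates then make $a$ decay exponentially in $t$, locally uniformly in $z$. Consequently $L\hat a^\pm_m=(m/2)\hat a^\pm_m$.

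**Step 5: nonvanishing.** Clearly $\hat a^+_m\not\equiv0$. Suppose $\hat a^-_m\equiv0$. Then $N$ and its reflection have the same discounted occupation measure before $\tau$. Dynkin's formula, applied to functions vanishing near $\pm(u,0)$, gives them the same discounted exit law.

However, $N$ gives finite mass to excursions that reach $-u$ or last longer than one time unit. So the discounted mass of exits through $x=u$ is infinite for $N$ and finite for its reflection. This is a contradiction. ∎

### 5.3 Commutation identities

From here on, **define** $A_m=\hat a^+_m$ for odd $m\ge1$ and $A_m=\hat a^-_m$ for even $m\ge0$. Then (7) holds by definition, and (3)–(6) must be proved.

**Lemma 2.** *Let $m\ge0$, and let $g\in C_c^\infty(S)$ have the parity of $A_m$. If $m+j\ge0$, then*
$$(D_jR_m-R_{m+j}D_j)g=-A_{m+j}\langle A_m,g\rangle . \tag{14}$$
*For $j>0$ this holds for all $g\in\mathcal T$ of that parity. Moreover,*
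$$(MR_m-R_{m+2}M)g=-uA_{m+2}\langle A_m,g\rangle. \tag{15}$$

*Proof.* Let $j\in\{1,3\}$. Shifting the starting point by $\varepsilon(1,-j/2)$ adds $\varepsilon e^{-js/2}$ to $U$. So (12), with $\phi^\pm=-e^{-js/2}$, gives
$$D_jQ_T-e^{-jT/2}Q_TD_j=-\int_0^Te^{-js/2}\{a^+(s)\otimes a^-(T-s)+a^-(s)\otimes a^+(T-s)\}\,ds .$$
Laplace transformation gives (14). Transposing gives the cases $j=-1,-3$.

For (15), write $t=e^s$ and $w=v+3x/2$. In the coordinates $Y=t^{3/2}x/\sqrt3$ and $W=t^{1/2}w/\sqrt3$, equation (1) says that $W$ is a Brownian motion and $dY=W\,dt$. At fixed $(Y,W)$,
$$\partial_t\{t^{-m/2}f(x,v)\}=t^{-m/2-1}\Theta_mf,$$
where
$$\Theta_m=-\frac m2-\frac{3x}2D_3-\frac w2\partial_v=-\frac32M-\Big(\frac m2-L\Big).$$

Now $t^{-m/2}R_mg$ is the expected integral of $t'^{-m/2-1}g$, with respect to $t'$, from time $t$ until exit. Replace $t$ by $t+\varepsilon$, and use the invariance of the dynamics of $(Y,W)$ under time shifts. The integrand is shifted in time by $\varepsilon$, and the barriers become $\pm u(1+\varepsilon e^{-s})^{3/2}$.

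Differentiating at $t=1$, with $\phi^\pm=\pm\frac32ue^{-s}$ in (12), yields
$$(\Theta_mR_m-R_{m+2}\Theta_{m+2})g=\tfrac32u\,A_{m+2}\langle A_m,g\rangle .$$
Since $(m/2-L)R_mg=g=R_{m+2}(m/2+1-L)g$, this is (15). ∎

### 5.4 The Painlevé equation

**Lemma 3.** *There are numbers $y_m$, $m\ge0$, such that*
$$D_3A_{m+1}-D_1A_{m+3}=y_mA_{m+4}, \tag{16}$$
$$D_1A_{m+1}-D_{-1}A_{m+3}=(y_m+u)A_{m+2}, \tag{17}$$
$$D_{-1}A_{m+1}-D_{-3}A_{m+3}=y_mA_m. \tag{18}$$
*They satisfy $y_m(y_{m-1}+y_{m+1}+u)=2m/3$ for $m\ge1$.*

*Proof.* Applying (14) twice gives
$$(D_iD_jR_m-R_{m+i+j}D_iD_j)g=A_{m+i+j}\langle D_{-j}A_{m+j},g\rangle-D_iA_{m+j}\langle A_m,g\rangle. \tag{19}$$
The left side is the same for $(i,j)=(3,1)$ and $(1,3)$. Thus
$$(D_3A_{m+1}-D_1A_{m+3})\otimes A_m=A_{m+4}\otimes(D_{-1}A_{m+1}-D_{-3}A_{m+3}).$$
As $A_m$ and $A_{m+4}$ are nonzero, (16) and (18) hold with a common constant.

Next subtract (19) for $(-1,3)$ from (19) for $(1,1)$. By (15) and (18),
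$$-uA_{m+2}=y_mA_{m+2}-(D_1A_{m+1}-D_{-1}A_{m+3}),$$
which is (17).

Put $\sigma_m=y_{m-1}+y_{m+1}+u$. Add (17) at $m-1$ to (18) at $m+1$. Likewise add (16) at $m-1$ to (17) at $m+1$. The results are
$$D_1A_m=D_{-3}A_{m+4}+\sigma_mA_{m+1},\qquad D_3A_m=D_{-1}A_{m+4}+\sigma_mA_{m+3}.$$
By (10), the commutation of $D_{-1}$ and $D_{-3}$, and (18),
$$\tfrac{2m}3A_m=\tfrac43LA_m=\sigma_m(D_{-1}A_{m+1}-D_{-3}A_{m+3})=\sigma_my_mA_m .\qquad∎$$

In particular $y_m\ne0$ for $m\ge1$, and (16) is (6).

### 5.5 Initial values

Let $F(z)=E_z[\operatorname{sign}U_\tau]$.

**Reduction to $F$.** Choose a smooth odd $\chi(x)$ equal to $1$ near $x=u$, and put $g=L\chi=v\chi'\in\mathcal T$. Dynkin's formula gives $R_0g=F-\chi$. For $j=1,3$ it also gives
$$R_jD_jg=R_j(L-j/2)\chi'=-\chi' .$$
So (14) with $m=0$ becomes
$$D_1F=\gamma A_1,\qquad D_3F=\gamma A_3,\qquad \gamma=-\langle A_0,g\rangle. \tag{20}$$

Integrating $\rho LF=0$ over $v$ shows that
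$$\mathcal J=\int v\rho F\,dv=\tfrac34\int\rho\,\partial_vF\,dv$$
does not depend on $x$. Hence $\langle g,R_0g\rangle=-2\mathcal J$. Differentiate in $u$, using (12) with $\phi^\pm=\pm1$. Since $g$ is odd, this gives
$$\gamma^2=-2\mathcal J'(u). \tag{21}$$

**The function $F$.** The definitions in Section 2 give
$$\frac{\partial_vE}E=\frac x2+\frac{2v}3-\frac{2xv^2}{9d},\qquad \frac{\partial_xE}E=\frac x{3d}+\frac{x+v}2-\frac{2(u^2+x^2)v^3}{27d^2},$$
$$\partial_v\zeta=8\kappa v,\qquad \partial_x\zeta=\kappa\Big(\frac{16xv^2}{3d}-6x\Big),\qquad 96\kappa^2\zeta=\frac{2u^2v^2}{27d^2}+\frac{u^2}{6d}.$$
Use $\operatorname{Ai}''(\zeta)=\zeta\operatorname{Ai}(\zeta)$ and compare coefficients of $\operatorname{Ai}$ and $\operatorname{Ai}'$. This verifies
$$\partial_vg_1=2(\partial_x-\partial_v)g_0,\qquad vg_1+3\partial_vg_0=(2v+\tfrac32x)g_0. \tag{22}$$

Since $\frac23\zeta^{3/2}\ge2u|v|^3/(27d)$,
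$$0<g_0\le Cd^{-1/6}\exp\Big\{Cv^2-\frac{2|v|^3}{27(u-x\operatorname{sign}v)}\Big\}. \tag{23}$$
The function $g_1$, and the derivatives of $g_0$ and $g_1$, have the same cubic exponential decay in $v$, locally uniformly in $x$.

By the first identity in (22), $\mathcal N=\int g_0\,dv$ is independent of $x$. Set
$$\tilde F=-1+\frac2{\mathcal N}\int_{-\infty}^vg_0(x,\xi)\,d\xi .$$
Then $\partial_v\tilde F=2g_0/\mathcal N$ and $\partial_x\tilde F=(g_1+2g_0)/\mathcal N$. The second identity in (22) says that $L\tilde F=0$.

By (23), $\tilde F$ tends to $1$ at $(u,v)$ for $v>0$, and to $-1$ at $(-u,v)$ for $v<0$. It is bounded, and exit occurs with nonzero velocity. Optional stopping therefore gives $F=\tilde F$.

Now $\gamma(A_1-A_3)=\partial_vF>0$ and $A_1\ge A_3$, so $\gamma>0$. By (20) and (16), $y_0A_4=0$, and hence $y_0=0$. By (17), (10) and $LF=0$,
$$u\gamma A_2=MF=xD_3F+\Big(\frac x2+\frac v3\Big)\partial_vF .$$
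This proves (4), with $1/(\gamma\mathcal N)$ in place of $C_u$.

**The constants.** Work at $x=0$. Use
$$\operatorname{Ai}(\zeta)=\frac1{2\pi i}\int e^{\lambda^3/3-\zeta\lambda}\,d\lambda,$$
along a contour from $\infty e^{-i\pi/3}$ to $\infty e^{i\pi/3}$ lying to the right of $\lambda_0=1/(12\kappa)=3^{1/3}u^{2/3}$. The substitution $\lambda=\lambda_0\cosh\vartheta$ gives
$$\lambda^3/3-9\kappa u^2\lambda=b\cosh3\vartheta,\qquad 4\kappa\lambda\mp\tfrac13=\tfrac13(\cosh\vartheta\mp1).$$
Write
$$[h]=\frac1{2\pi i}\int_{\infty-i\pi/3}^{\infty+i\pi/3}h(\vartheta)e^{b\cosh3\vartheta}\,d\vartheta .$$
Schläfli's formula is $[e^{-3\nu\vartheta}]=I_\nu(b)/3$. Performing the Gaussian integral in $v$ first,
$$\int e^{v^2/3}\operatorname{Ai}(\zeta)\,dv=\lambda_0\sqrt{6\pi}\,[\cosh\tfrac\vartheta2],\qquad \int e^{-v^2/3}\operatorname{Ai}(\zeta)\,dv=\lambda_0\sqrt{6\pi}\,[\sinh\tfrac\vartheta2]. \tag{24}$$
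The two brackets equal $\{I_{-1/6}(b)\pm I_{1/6}(b)\}/6$. This gives the value of $\mathcal N$ in Theorem 3 and formula (9) for $\mathcal J$.

The Wronskian identity $I_{1/6}I'_{-1/6}-I'_{1/6}I_{-1/6}=-1/(\pi b)$ and (21) now give
$$\gamma^2=\frac{4\sqrt3}{\pi^2u\,\{I_{-1/6}(b)+I_{1/6}(b)\}^2}.$$
Hence $1/(\gamma\mathcal N)=C_u$.

**The values of $A_4$ and $y_1$.** Subtract (18) from (17) at $m=1$. The result is
$$-\partial_v\{\rho(A_4-A_2)\}=\rho\{(x-\tfrac23v)A_2-uA_3+y_1(A_1-A_3)\}. \tag{25}$$
Since $|a^-|\le a^+$, both $|A_2|$ and $|A_4|$ are at most $A_1$, which vanishes as $|v|\to\infty$. Integrating (25) proves (5).

It also shows that the right side of (25) has total integral zero in $v$. At $x=0$ this reads
$$2y_1\int\rho g_0\,dv=u\int\rho(g_1-g_0)\,dv+\frac4{9u}\int v^2\rho g_0\,dv .$$
In the second bracket of (24), replacing $g_0$ by $g_1$ inserts the factor $2\cosh\vartheta$. Multiplying by $v^2$ inserts $\frac34\cosh^{-2}(\vartheta/2)$. One integration by parts gives
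$$\big[\sinh\tfrac\vartheta2\,\cosh^{-2}\tfrac\vartheta2\big]=6b\big[\sinh3\vartheta/\cosh\tfrac\vartheta2\big]=3u^2\big[\sinh\tfrac{5\vartheta}2-\sinh\tfrac{3\vartheta}2+\sinh\tfrac\vartheta2\big].$$
Also $(2\cosh\vartheta-1)\sinh\frac\vartheta2=\sinh\frac{3\vartheta}2-2\sinh\frac\vartheta2$. Therefore
$$2y_1[\sinh\tfrac\vartheta2]=u\,[\sinh\tfrac{5\vartheta}2-\sinh\tfrac\vartheta2].$$
Finally, $[\sinh\frac\vartheta2]=K_{1/6}(b)/(6\pi)$ and $[\sinh\frac{5\vartheta}2]=K_{5/6}(b)/(6\pi)$. This gives $y_1$ and completes the proof of (3)–(6).

### 5.6 Proofs of the theorems

*Proof of Theorem 1.* The functions $a^\pm$ of Lemma 1 are bounded and continuous in $t$, and they satisfy (7). Uniqueness follows from the Hausdorff moment theorem.

Let $\Pi(z,z')=Q_T(z,z')/q_T(z,z')$. This is the probability that the Gaussian bridge from $z$ to $z'$ stays in $S$, and it is continuous on $S\times S$.

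The covariance of the bridge does not depend on its endpoints. Its mean solves $(\partial_s^2-\frac14)(\partial_s^2-\frac94)h=0$. The function $\varphi_T$ also solves this equation, with $\varphi_T'(0)=1$ and $\varphi_T(0)=\varphi_T(T)=\varphi_T'(T)=0$. So increasing $v$ by $\varepsilon$ adds $\varepsilon\varphi_T$ to the bridge.

This is equivalent to moving both barriers by $-\varepsilon\varphi_T$. By (12),
$$q_T(z,z')\,\partial_v\Pi(z,z')=-\rho(z')H_T(z,z').$$
The identity holds first for distributions, and then pointwise because $H_T$ is continuous. Since $\varphi_T>0$ on $(0,T)$, we have $\Pi\to0$ as $v\to\infty$. Integration gives (8). ∎

*Proof of Theorem 2.* For $t\ge t_0$, the kernel $Q_t(z,z')/\rho(z')$ is bounded by (11). It is strictly positive because the bridge has full support. Jentzsch's theorem gives such a kernel a simple, strictly dominant eigenvalue with a positive eigenfunction. Hence, uniformly on $S\times S$,
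$$Q_t(z,z')/\rho(z')=e^{-\theta t}\psi(z)\psi(\bar z')+O(e^{-\theta't}),\qquad\theta'>\theta>0,$$
where $\psi$ is positive, bounded and even. The first assertion follows from (2).

For $t>1$ we have $a(t)=Q_{t-1}a(1)$, and $a(1)$ is $\rho$-integrable. So $\hat a_m^+$ is analytic for $\operatorname{Re}m>-2\theta$. It has a simple pole at $-2\theta$, with residue a nonzero multiple of $\psi$. The function $\hat a^-_m$ is analytic in the same half-plane. Step 5 of Lemma 1 applies unchanged to show that it is nonzero for all real $m>-2\theta$.

The proof of (16) did not use that $m$ is an integer. It gives, for real $\nu\ge0$,
$$D_3\hat a^+_{2\nu+1}-D_1\hat a^+_{2\nu+3}=y(\nu)\,\hat a^-_{2\nu+4},\qquad y(j)=y_{2j}. \tag{26}$$
Pairing (26) with a test function expresses $y$ as a quotient of bounded analytic functions on $\operatorname{Re}\nu>0$. Such a quotient is determined by its values at the positive integers, because these violate the Blaschke condition.

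By (26), $y$ continues analytically along $\nu>-1/2-\theta$. It has a simple pole at $-1/2-\theta$ unless $D_3\psi\equiv0$. In that case $\psi$ would depend only on $w=v+3x/2$ and would solve $\frac32\psi''-\frac w2\psi'=-\theta\psi$ on $\mathbb R$. Integrating against the $N(0,3)$ density would give $\theta=0$, a contradiction. ∎

*Proof of Theorem 3.* The exit probability is $(1+F)/2$, which was found in Section 5.5.

By Rice's formula and the Markov property, passages from $-u$ to $u$ begin at rate
$$\tfrac12\int_0^\infty v\rho(-u,v)\{1+F(-u,v)\}\,dv .$$
Passages in the other direction occur at the same rate. Since $F(-u,v)=-1$ for $v<0$, the total is $\lim_{x\downarrow-u}\int v\rho F\,dv=\mathcal J$, which is (9). ∎
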